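\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2}}}}

\title{Memorization by treelike sign perceptron networks -- matching probability bounds for every width and optimal capacity beyond Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\medskip

We consider the treelike committee machine (TCM) with $n$ weights and $d$ hidden \emph{sign} neurons. Stojnic showed that its probability of memorizing $m$ randomly labeled Gaussian inputs tends to zero once $m/n$ exceeds a constant of order $\sqrt d$. We determine this probability up to a universal factor per weight. With $N=n-d$ and $\alpha=m/N\ge1$, it equals $2^{-m}[\Theta(\alpha\min\{\alpha,\sqrt d\})]^N$, and no limit is taken. This is an analogue for the TCM of Cover's function-counting theorem. The upper bound does not need Gaussian data. It is enough that the input blocks are independent and that every hidden neuron takes each sign with probability at least $\eta$. The capacity per weight is then at most $\ell+2\log_2(2+\ell)+O(1)$, where $\ell=\log_2\min\{d,1/\eta\}$. For every $d$ and $\eta$ we construct data with capacity $\ell-O(\log(2+\ell))$, so the leading constant is optimal.

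\medskip\noindent{\bf Index Terms: Treelike committee machine; Memory capacity; Function counting.}

\section{Introduction}

For one sign neuron, Wendel \cite{Wendel} and Cover \cite{Cover} computed the probability of memorizing random labels at every sample size, and their formula holds for all data in general position. For a committee of such neurons, the main theorem of \cite{S1} gives a sample size beyond which this probability vanishes, provided the data are Gaussian. We strengthen that theorem in the two respects in which it falls short of the classical one. We find the size of the probability, and we find the best capacity bound that survives when the Gaussian assumption is relaxed.

\subsection{Model, assumptions, and earlier work}

Let $d$ be odd, $\delta\ge2$, and $n=d\delta$. The data $X$ consist of $m$ inputs, and input $\mu\in[m]$ is split into \emph{blocks} $x_{\mu1},\dots,x_{\mu d}\in\R^\delta$. With weights $w_1,\dots,w_d\in\R^\delta$, the network outputs the sign of
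\begin{equation}
S_\mu=\sum_{j=1}^d\sign\langle w_j,x_{\mu j}\rangle .
\end{equation}
We admit only weights for which none of these inner products vanishes. For Gaussian data and the unit-norm weights of \cite{S1} this is no restriction: the blocks orthogonal to $w_j$ are linearly independent, so a small perturbation gives them any desired signs. The scale of $w_j$ is irrelevant, and we count parameters accordingly:
\[
r=\delta-1,\qquad N=dr=n-d,\qquad \alpha=m/N .
\]
For fixed $d$ and $n\to\infty$ we have $\alpha\sim m/n$. The letters $c,C$ without arguments denote positive universal constants, which may change from line to line.

\head{Memory capacity:} Let $\cN(X)$ be the number of output vectors $(\sign S_\mu)_{\mu\le m}$ that the network can produce. The labels $y_\mu$ are independent fair signs, independent of $X$. They are \emph{memorized} if some weights give $y_\mu S_\mu>0$ for all $\mu$, which has probability
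\begin{equation}
P_m=2^{-m}\,\E\cN(X).
\end{equation}
For Gaussian data this is also the probability of memorizing the all-ones labels used in \cite{S1}. A number $a$ bounds the capacity per weight if $P_m\to0$ whenever $d$ is fixed, $n\to\infty$, and $\liminf m/n>a$.

\head{Assumptions on the data:} For $\eta\in[0,\frac12]$, we say that the data have \emph{depth $\eta$} if the $md$ blocks are independent and
\begin{equation}\label{eq:depth}
\Pb(\langle w,x_{\mu j}\rangle>0)\ge\eta\qquad\text{for all }\mu,\ j,\text{ and }w\ne0 .
\end{equation}
The name refers to the halfspace depth of the origin. The blocks may have different laws, and nothing is assumed about moments or about dependence inside a block. Gaussian data have depth $\frac12$, and deterministic data have depth $0$. If each block of an \emph{arbitrary} data set is replaced, independently with probability $2\eta$, by a standard normal vector, the result has depth $\eta$. Upper bounds on $P_m$ pass to mixtures, so they also hold when the assumption is met conditionally on a latent variable.

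\head{Earlier work:}

\underline{\emph{Rigorous capacity bounds:}} Mitchison and Durbin \cite{MD} counted hidden-layer configurations and obtained a bound $(1+o(1))\log_2d$ for all data. For Gaussian data, Theorem 2 of \cite{S1} uses random duality theory (RDT) to give a bound $\hat c(d)$, which is better for $d=3,5$. The sequel \cite{S2} shows that $\hat c(d)\sim6\sqrt{2d/\pi}$ and lowers the bound by a lifted form of RDT. Other activations are treated in \cite{S3}. These papers concern the location of the threshold for Gaussian data. Variational formulas for the free energy of a single nonconvex perceptron have been found recently; see \cite{OAI} and the discussion in \cite{CM}. Function counting has been extended to fully connected networks, on an event of positive probability, in \cite{Kow}, and to low-dimensional data in \cite{HB}.

\underline{\emph{Statistical physics:}} The value $\hat c(d)$ is the replica symmetric prediction of \cite{BHS,EKTVZ}. Monasson and Zecchina \cite{MZ} predicted a capacity $\frac{16}{\pi}\sqrt{\ln d}$. They also predicted that the labels produced by a random teacher network have entropy about $2\ln\alpha$ per weight when $d\gg\alpha\gg1$, and conjectured a crossover to finite-width behavior at $\alpha$ of order $d$.

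\underline{\emph{Borrowed tools:}} Our upper bound uses the random sampling method of Clarkson and Shor \cite{CS}, in the form given by G\"artner and Welzl \cite{GW}. We combine it with the unbiased multilevel estimator of Rhee and Glynn \cite{RG}, applied in the spirit of Maurey's sparsification. In Section \ref{sec:opt}, information is stored in the choice of which neuron serves a set of inputs. This idea comes from lower bounds on VC dimension, the closest being \cite{GLM}. That section also uses random superposition codes \cite{VJT}, Frieze's combination of a second moment with concentration \cite{Frieze}, and discrepancy rounding \cite{Spencer,LSV}.

\head{Contributions:} \emph{\textbf{(i)}} For data of depth $\eta$ and all $m\ge N$, Theorem \ref{thm:upper} gives
\[
P_m\le2^{-m}\Big[C\alpha\min\big\{\alpha/\eta,\ \sqrt{d/\eta},\ d\big\}\Big]^N .
\]
\emph{\textbf{(ii)}} In the Gaussian model of \cite{S1} this is sharp up to the value of $C$, for all $n$, $d$, and $m\ge N$ (Theorem \ref{thm:gauss}). The teacher entropy per free parameter is $\ln\alpha+\ln\min\{\alpha,\sqrt d\}+O(1)$. For Gaussian inputs, this confirms the $2\ln\alpha$ law of \cite{MZ} and places the crossover of the entropy at $\sqrt d$ instead of $d$. It also excludes a capacity that grows like $\sqrt{\ln d}$.
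\emph{\textbf{(iii)}} The best capacity bound valid for all data of depth $\eta$ is $\ell=\log_2\min\{d,1/\eta\}$, up to $O(\log(2+\ell))$ (Theorem \ref{thm:opt}). Thus, as $d\to\infty$, the leading term of the bound of \cite{MD} is optimal exactly when $\eta\le d^{-1+o(1)}$.
\emph{\textbf{(iv)}} For symmetric blocks, Lemma \ref{lem:sym} gives the explicit values in Table \ref{tab}. Our universal constants are large, and for small $d$ and Gaussian data the values of \cite{S2} remain lower than ours.

\begin{table}[h]
\centering
\caption{Upper bounds on the capacity per weight at small widths}\label{tab}
\begin{tabular}{llccc}
\hline\hline
Reference & Data & $d=3$ & $d=5$ & $d=7$\\ \hline
\cite{MD} & arbitrary & 5.42 & 6.43 & 7.05\\
Lemma \ref{lem:sym} & independent symmetric blocks & 3.95 & 4.54 & 4.92\\
\cite{S1} & Gaussian & 4.025 & 5.769 & 7.31\\
\cite{S2} & Gaussian & 3.43 & 4.03 & 4.39\\
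\hline\hline
\end{tabular}
\end{table}

\section{Technical analysis}

Let $G$ be an independent standard normal data set. The function $\cN$ is lower semicontinuous, so Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\E\cN(X)\le\liminf_{t\downarrow0}\E\cN(X+tG).
\end{equation}
If $X$ has depth $\eta$, then $X+tG$ has depth $\eta/2$ for small $t$, by Fatou's lemma and compactness of the unit sphere. Symmetry of the blocks is also preserved. In proving upper bounds we may therefore assume that every block has a density.

\subsection{Upper-bounding the memorization probability}

\step{1}{Describing a solution by its bases:} After a small perturbation and a rescaling, each weight vector has the form $w_j=(v_j,\sigma_j)$ with $v_j\in\R^r$ and $\sigma_j=\pm1$. Fix $j$ and $\sigma_j$. Write $x_{\mu j}=(a_\mu,a'_\mu)\in\R^r\times\R$ and $f_\mu(v)=\langle a_\mu,v\rangle+\sigma_ja'_\mu$. A \emph{cell} is a vector $s\in\{\pm1\}^m$ such that some $v$ satisfies $s_\mu f_\mu(v)>0$ for all $\mu$.

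Almost surely any $r$ of the $a_\mu$ are linearly independent. For $A\subset[m]$ with $|A|\le r$, let $v_A=\sum_{\mu\in A}\lambda_\mu a_\mu$ be the common zero of $(f_\mu)_{\mu\in A}$ of least norm. Almost surely, for every such $A$, all $\lambda_\mu$ are nonzero and $f_\mu(v_A)\ne0$ for $\mu\notin A$. In particular, no $r+1$ of the $f_\mu$ have a common zero. Define
\[
s^A_\mu=\sign\lambda_\mu\quad(\mu\in A),\qquad s^A_\mu=\sign f_\mu(v_A)\quad(\mu\notin A).
\]
Perturbing $v_A$ shows that every sign vector agreeing with $s^A$ outside $A$ is a cell.

For a cell $s$ and $R\subset[m]$, let $v(s,R)$ be the point of least norm in $\{v:s_\mu f_\mu(v)\ge0\text{ for }\mu\in R\}$. Its \emph{basis} $A(s,R)$ is the set of $\mu\in R$ with $f_\mu(v(s,R))=0$. The basis has at most $r$ elements and depends on $s$ only through its restriction to $R$.

\begin{lemma}[Bases and sampling; cf.\ \cite{CS,GW}]\label{lem:basis}
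Let $s$ be a cell.

(a) The cell $s^{A(s,R)}$ agrees with $s$ on $R$.

(b) If $A(s,R)\subset R'\subset R$, then $A(s,R')=A(s,R)$.

(c) If $R$ contains each $\mu$ independently with probability $\pi_\mu$, then $\sum_\mu\pi_\mu\Pb_R\big(s^{A(s,R)}_\mu\ne s_\mu\big)\le r$.
\end{lemma}
\begin{proof}
By the Karush--Kuhn--Tucker conditions, $v(s,R)$ is a nonnegative combination of the vectors $s_\mu a_\mu$ with $\mu\in A=A(s,R)$. Hence $v(s,R)=v_A$ and $\sign\lambda_\mu=s_\mu$, which gives (a). The same multipliers certify optimality for $R'$, which gives (b). By (a) and (b), $s^{A(s,R)}_\mu\ne s_\mu$ implies $\mu\in A(s,R\cup\{\mu\})$. The latter event is independent of $\{\mu\in R\}$. So the $\mu$-th term in (c) is at most $\Pb(\mu\in A(s,R))$, and these probabilities sum to at most $r$.
\end{proof}

A \emph{solution} is a choice of $\sigma_j$ and of a cell $s_j=(s_{\mu j})_\mu$ for each neuron, such that $S_\mu=\sum_js_{\mu j}$ has the sign of $y_\mu$ for all $\mu$.

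\begin{lemma}[Pivotal bases]\label{lem:pivot}
If the labels are memorized, there is a solution such that
\begin{equation}\label{eq:pivot}
y_\mu s_{\mu j}=y_\mu S_\mu=1\qquad\text{whenever }\mu\in A(s_j,[m]).
\end{equation}
\end{lemma}
\begin{proof}
Take a solution minimizing $\sum_j\|v(s_j,[m])\|_2^2$. Let $\mu\in A=A(s_j,[m])$, and let $s'$ be $s_j=s^A$ with entry $\mu$ reversed. Then $s'$ is a cell and $v_A$ is feasible for it. The point $v_A$ is not optimal for $s'$, since Lemma \ref{lem:basis}(a) would then give $s'=s^A$. Replacing $s_j$ by $s'$ thus lowers the objective, so it must cause an error at input $\mu$. As $S_\mu$ is odd, this is \eqref{eq:pivot}.
\end{proof}

\step{2}{Counting pivotal bases:} Fix $\sigma\in\{\pm1\}^d$ and sets $A_1,\dots,A_d$ of size at most $r$. Put $b_\mu=\#\{j:\mu\in A_j\}$, so that $\sum_\mu b_\mu\le N$. Suppose that, for every such choice, the cells $s_j=s^{A_j}$ form a solution satisfying \eqref{eq:pivot} with probability at most $\prod_\mu q(b_\mu)$. Multiply this bound by $z^{\sum_\mu b_\mu-N}\ge1$ and extend the sum to sets of all sizes. Lemma \ref{lem:pivot} then gives
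\begin{equation}\label{eq:gf}
P_m\le2^dz^{-N}\Big(\sum_{b=0}^d\binom dbq(b)z^b\Big)^m,\qquad0<z\le1 .
\end{equation}
We first look at symmetric blocks, for which $q$ is explicit.

\begin{lemma}[Explicit bound; symmetric blocks]\label{lem:sym}
Suppose that the blocks are independent and that $x_{\mu j}$ and $-x_{\mu j}$ have the same law. Put $d'=(d+1)/2$ and
\[
\varphi_d(z)=\tfrac12+2^{-d}\tbinom d{d'}\big((1+z)^{d'}-1\big).
\]
Then $P_m\le2^dz^{-N}\varphi_d(z)^m$ for $0<z\le1$. The capacity per weight is at most $\ln z/\ln\varphi_d(z)$ whenever $\varphi_d(z)<1$.
\end{lemma}
\begin{proof}
Negating $x_{\mu j}$ leaves $v_{A_j}$ unchanged and reverses only the entry $s_{\mu j}$. So the $y_\mu s_{\mu j}$ are independent fair signs. Hence \eqref{eq:gf} holds with $q(0)=\frac12$ and $q(b)=2^{-d}\binom{d-b}{d'-b}$ for $b\ge1$. Now use $\binom db\binom{d-b}{d'-b}=\binom d{d'}\binom{d'}b$.
\end{proof}

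The choices $z=0.18,\ 0.12,\ 0.09$ give the entries of Table \ref{tab}. Without symmetry we use the following standard estimate.

\begin{lemma}[Anticoncentration]\label{lem:atom}
Let $\eta>0$, $\rho=(\eta d)^{-1/2}$, and let $b\ge0$ be an integer. A sum of $k\ge d/2-b$ independent signs, each taking both values with probability at least $\eta$, takes any given value with probability at most $2^b\rho$.
\end{lemma}
\begin{proof}
Each sign can be generated so that it is a fair sign with probability $2\eta$. Given that $I$ of them are fair, the atoms of the sum are at most $(I+1)^{-1/2}$. We have $\E(I+1)^{-1}\le(2\eta(k+1))^{-1}$ and $(k+1)(b+1)\ge d/2$. The atoms are therefore at most $\sqrt{b+1}\,\rho$.
\end{proof}

\step{3}{Passing to an unbiased approximation:} When $d$ is large compared with $\alpha$, the bases describe a solution much more precisely than its outputs require. In that range we count coarser objects. We approximate each neuron without bias, so that the errors of different neurons add in quadrature, and we concentrate the accuracy on inputs where $|S_\mu|$ is small.

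\begin{theorem}[Memorization probability; general data]\label{thm:upper}
For every odd $d$, every $\delta\ge2$, every $m\ge N$, and all data of depth $\eta$,
\begin{equation}\label{eq:main}
\boxed{\;P_m\le2^{-m}\Big[C\alpha\min\big\{\alpha/\eta,\ \sqrt{d/\eta},\ d\big\}\Big]^N\;}
\end{equation}
with the convention $1/0=\infty$. In particular, if $\ell=\log_2\min\{d,1/\eta\}$, then
\begin{equation}\label{eq:cap}
\alpha\ge\ell+2\log_2(2+\ell)+C\quad\Longrightarrow\quad P_m\le2^{-N}.
\end{equation}
\end{theorem}

\begin{proof}
The bound \eqref{eq:main} gives $P_m\le(C\alpha^22^{\ell-\alpha})^N$, which implies \eqref{eq:cap}. There are at most $2^d(em/r)^N\le(2e\alpha d)^N$ choices of $\sigma$ and of the bases. This proves \eqref{eq:main} for the third term of the minimum, and we may now assume $\eta>0$. The second term is at most the first exactly when $\alpha\rho\ge1$.

\medskip\noindent\underline{\textbf{(i) The case $\alpha\rho\ge1$.}} Fix $\sigma$ and $(A_j)$, and condition on the blocks $x_{\mu j}$ with $\mu\in A_j$. The remaining signs $s_{\mu j}$ are independent and take both values with probability at least $\eta$. By Lemma \ref{lem:atom}, \eqref{eq:gf} holds with $q(0)=\frac12$ and $q(b)=2^b\rho$ for $b\ge1$. Take $z=(2d\alpha\rho)^{-1}$. Since $2dz\le1$, we have $\rho((1+2z)^d-1)\le4\rho dz=2/\alpha$. Therefore
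\[
P_m\le2^d\big(2\alpha\sqrt{d/\eta}\big)^N\big(\tfrac12+\tfrac2\alpha\big)^m\le2^{-m}\big(4e^4\alpha\sqrt{d/\eta}\big)^N .
\]

\noindent\underline{\textbf{(ii) The case $\alpha\rho<1$: the approximation.}} Put $h=1/(\alpha\rho)$, so that $1<h\le\sqrt d$. Define
\[
\omega(t)=\Big(\frac h{\max\{h,|t|\}}\Big)^{3/2},\qquad
\psi(t)=\begin{cases}1,&t>0,\\ \omega(t),&t\le0,\end{cases}\qquad
p_k=\min\{1,4^k/h^2\}\quad(k\ge0).
\]
Fix data and labels that are memorized, and a solution as in Lemma \ref{lem:pivot}. In this part and the next, the only randomness comes from three independent auxiliary objects:
\begin{itemize}
\item a set $B\subset[m]$ containing each $\mu$ independently with probability $\omega(S_\mu)$;
\item independent uniform variables $U_{\mu j}\in[0,1]$;
\item independent levels $L_j\in\{0,1,\dots\}$ with $\Pb(L_j\ge k)=2^{-k}$.
\end{itemize}
Let $R_{jk}=\{\mu\in B:U_{\mu j}\le p_k\}$ and $s_j^{(k)}=s^{A(s_j,R_{jk})}$. By \eqref{eq:pivot} and $\omega(\pm1)=1$, the set $B$ contains every basis $A(s_j,[m])$. So Lemma \ref{lem:basis}(b) gives $s_j^{(k)}=s_j$ as soon as $p_k=1$. Set
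\begin{equation}\label{eq:est}
\hat s_j=s_j^{(0)}+\sum_{k=1}^{L_j}2^k\big(s_j^{(k)}-s_j^{(k-1)}\big),\qquad
\hat S_\mu=\sum_j\hat s_{\mu j}\in\mathbb Z,\qquad\Delta_\mu=\hat S_\mu-S_\mu .
\end{equation}
The sequence $M_{jk}=2^k\one\{L_j\ge k\}$ is a martingale in $k$, with $\E(M_{j,k+1}-M_{jk})^2=2^k$. Summation by parts gives
\[
\hat s_j-s_j=\sum_{k\ge0}(M_{j,k+1}-M_{jk})\big(s_j-s_j^{(k)}\big).
\]
The increments are orthogonal over all pairs $(j,k)$, so
\[
\E\big[\Delta_\mu^2\mid B,U\big]=4\sum_j\sum_{k:\,p_k<1}2^k\,\one\{s^{(k)}_{\mu j}\ne s_{\mu j}\}.
\]
We apply Lemma \ref{lem:basis}(c) to $R_{jk}$ twice: unconditionally, with $\pi_\mu=p_k\omega(S_\mu)$, and conditionally on $B$, with $\pi_\mu=p_k\one\{\mu\in B\}$. Since $\sum_{k:\,p_k<1}2^k/p_k\le2h^2$, the quantity
\[
\mathcal E=h^{-2}\sum_\mu\big(\omega(S_\mu)+\one\{\mu\in B\}\big)\Delta_\mu^2
\]
has expectation at most $16N$.

Let $\mathcal L$ be the event that more than $d/2$ of the levels are zero and $\sum_jL_j\le8d$. The first condition has probability $\frac12$, and $\E L_j=1$. Markov's inequality gives
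\begin{equation}\label{eq:quarter}
\Pb(\mathcal L,\ \mathcal E\le128N)\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14 .
\end{equation}

\noindent\underline{\textbf{(iii) Removing the dependence on the solution.}} For every $\mu$ we claim that
\begin{equation}\label{eq:point}
\omega(S_\mu)\le2\omega(\hat S_\mu)e^{\Delta_\mu^2/h^2},\qquad
1\le\psi(y_\mu\hat S_\mu)e^{2\omega(S_\mu)\Delta_\mu^2/h^2}.
\end{equation}
The first inequality follows from $\omega(S_\mu)/\omega(\hat S_\mu)\le(1+|\Delta_\mu|/h)^{3/2}$. The second is trivial unless $y_\mu\hat S_\mu<-h$. In that case $|\Delta_\mu|=|S_\mu|+|\hat S_\mu|\ge\max\{h,|S_\mu|\}$. With $u=(|\hat S_\mu|/h)^{1/2}$ we get $\omega(S_\mu)\Delta_\mu^2/h^2\ge u$, while $\psi(y_\mu\hat S_\mu)=u^{-3}\ge e^{-2u}$. This proves the claim.

A given value of $B$ has probability at most $\prod_{\mu\in B}\omega(S_\mu)$. By \eqref{eq:point}, this product is at most $e^{2\mathcal E}W$, where
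\[
W=\prod_{\mu\in B}2\omega(\hat S_\mu)\prod_{\mu\notin B}\psi(y_\mu\hat S_\mu).
\]
Given $X,B,U,L,\sigma$, the vector $\hat s_j$ is determined by the single set $A_j=A(s_j,R_{jL_j})$. Indeed, $s^{A_j}$ agrees with $s_j$ on $R_{jL_j}$, which contains all the earlier sets $R_{jk}$. Hence
\begin{equation}\label{eq:decode}
s_j^{(L_j)}=s^{A_j},\qquad s_j^{(k)}=s^{A(s^{A_j},R_{jk})}\quad(k<L_j).
\end{equation}
We use \eqref{eq:decode} and \eqref{eq:est} to define $\hat S$ and $W$ for \emph{arbitrary} $\sigma$ and $A_j\subset R_{jL_j}$ with $|A_j|\le r$. Writing \eqref{eq:quarter} as a sum over the values of $B$ now gives
\begin{equation}\label{eq:union}
\one\{\text{the labels are memorized}\}\le4e^{256N}\sum_{B\subset[m]}\E_{U,L}\Big[\one_{\mathcal L}\sum_\sigma\sum_{(A_j)}W\Big].
\end{equation}
Neither the ranges of summation nor the law of $(U,L)$ depends on the data or the labels.

\medskip\noindent\underline{\textbf{(iv) Averaging over the data.}} Fix $B,U,L,\sigma,(A_j)$ such that $\mathcal L$ holds, and define $b_\mu$ as before. Condition on all blocks except the $x_{\mu j}$ with $L_j=0$ and $\mu\notin A_j$. The $\hat S_\mu$ are then independent. Each is a fixed integer plus a sum of at least $d/2-b_\mu$ signs as in Lemma \ref{lem:atom}. Since $\sum_{t\in\mathbb Z}\omega(t)\le1+\int\omega\le7h$ and $h\rho=1/\alpha$, the conditional mean of $\omega(\hat S_\mu)$ is at most $7\cdot2^{b_\mu}/\alpha$. For $\mu\notin B$ we have $b_\mu=0$, and we use $\psi(t)\le\one\{t>0\}+\omega(t)$ and the fairness of $y_\mu$. Altogether,
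\[
\E_{X,y}W\le2^N\Big(\frac{14}\alpha\Big)^{|B|}\Big(\frac12+\frac7\alpha\Big)^{m-|B|}.
\]
Since $dp_k\ge1$, the number of tuples $(A_j)$, averaged over $U$, is
\[
\prod_j\sum_{i\le r}\binom{|B|}ip_{L_j}^i\le\prod_j(dp_{L_j})^r\Big(1+\frac1d\Big)^{|B|}\le e^{|B|}\Big(\frac{4^8d}{h^2}\Big)^N\qquad\text{on }\mathcal L .
\]
We insert both estimates into the expectation of \eqref{eq:union} and sum over $B$:
\[
P_m\le4e^{256N}2^{d+N}\Big(\frac{4^8d}{h^2}\Big)^N\Big(\frac12+\frac{7+14e}\alpha\Big)^m\le2^{-m}\Big(\frac{Cd}{h^2}\Big)^N .
\]
As $d/h^2=\alpha^2/\eta$, the proof is complete.
\end{proof}

\subsection{Tightness for Gaussian data}

Draw teacher weights $w_1,\dots,w_d$ independently and uniformly from the unit sphere. Let $\pi_X$ be the law of the resulting output vector for fixed $X$, and let $\mathcal H(X)$ be its Shannon entropy in nats.

\begin{theorem}[Function counting; Gaussian data]\label{thm:gauss}
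Let $X$ have independent standard normal entries. For every odd $d$, every $\delta\ge2$, and every $m\ge N$,
\begin{equation}
\boxed{\;2^{-m}(c\Lambda)^N\le P_m\le2^{-m}(C\Lambda)^N,\qquad\Lambda=\alpha\min\{\alpha,\sqrt d\}.\;}
\end{equation}
Moreover, $N\ln(c\Lambda)\le\mathcal H(X)\le\ln\cN(X)\le N\ln(C\Lambda)$ with probability at least $1-2^{1-N}$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} with $\eta=\frac12$ and Markov's inequality. Put $Q(X)=\sum_y\pi_X(y)^2$, so that $\cN(X)\ge e^{\mathcal H(X)}\ge1/Q(X)$. By the inequalities of Jensen and Markov, the lower bounds follow once we show that $\E Q(X)\le(C/\Lambda)^N$.

Take two independent teachers $w,w'$, and let $\nu$ be the probability that they disagree on one Gaussian input. Then $\E Q(X)=\E_{w,w'}(1-\nu)^m$. Let $\pi\theta_j$ be the angle between $w_j$ and $w_j'$, and put $\bar\theta=d^{-1}\sum_j\theta_j$.

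\medskip\noindent\underline{\textbf{(i) Distant teachers often disagree.}} The $j$-th hidden signs of the two teachers differ with probability $\theta_j$, independently over $j$ and independently of the hidden signs of $w$. Suppose that $I$ of them differ. Let $T$ be the sum of these $I$ signs for $w$, and let $T'$ be the sum of the others. The outputs disagree exactly when $|T'|<|T|$.

The Paley--Zygmund inequality gives $|T|\ge\sqrt I/2$ with probability at least $3/16$. Since $T$ and $T'$ have opposite parities, the interval $(-|T|,|T|)$ contains the $|T|$ most likely values of $T'$. By Chebyshev's inequality, at most $3\sqrt d$ values carry at least $3/4$ of the mass of $T'$. Hence $\nu\ge c\,\E\sqrt{I/d}$. H\"older's inequality gives $\E\sqrt I\ge(\E I)^{3/2}(\E I^2)^{-1/2}\ge d\bar\theta/\sqrt{1+d\bar\theta}$, and therefore
\begin{equation}\label{eq:nu}
\nu\ge c\min\{\sqrt{\bar\theta},\ \bar\theta\sqrt d\}.
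\end{equation}

\noindent\underline{\textbf{(ii) Teachers are rarely close.}} The density of $\theta_j$ is $\pi\sin^{r-1}(\pi t)/\int_0^\pi\sin^{r-1}$. The integral is at least $2/r$, so the density is at most $r\pi^rt^{r-1}$. Thus $\E e^{-\lambda\theta_j}\le(\pi r/\lambda)^r$ for $\lambda>0$. The choice $\lambda=r/t$ gives $\Pb(\bar\theta\le t)\le(e\pi t)^N$.

\medskip
If $u\ge0$ is an integer and $u^2\le\Lambda\bar\theta<(u+1)^2$, then \eqref{eq:nu} gives $m\nu\ge cuN$. Consequently
\[
\E Q(X)\le\sum_{u\ge0}\Big(\frac{e\pi(u+1)^2e^{-cu}}\Lambda\Big)^N\le\Big(\frac C\Lambda\Big)^N.\qedhere
\]
\end{proof}

\subsection{Tightness of the capacity bound at every depth}\label{sec:opt}

Let $c(d,\eta)$ be the infimum of the numbers $a\ge0$ for which $P_m\to0$ as $\delta\to\infty$, uniformly over $m\ge an$ and over data of depth $\eta$. It is the best constant that can replace $\hat c(d)$ in Theorem 2 of \cite{S1} for this class of data.

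\begin{theorem}[Optimal capacity bound]\label{thm:opt}
For every odd $d$ and every $\eta\in[0,\frac12]$, with $\ell=\log_2\min\{d,1/\eta\}$,
\begin{equation}
\boxed{\;\ell-C\log_2(2+\ell)\le c(d,\eta)\le\ell+2\log_2(2+\ell)+C.\;}
\end{equation}
The lower bound is witnessed by data for which $P_m\to1$.
\end{theorem}

The upper bound is \eqref{eq:cap}. For the lower bound we may assume, by enlarging $C$, that $\ell$ exceeds any given universal constant. We do so for the rest of this section. The construction needs two lemmas. The first fits labels approximately, and the second corrects the remaining error.

\begin{lemma}[Approximate fitting]\label{lem:fit}
Let $k\ge\ell^{16}$, $1\le\beta\le\ell$, and $M\ge2^\beta\ell^{16}$ be integers, and put $b=k\beta$. Let $z_{g,i}$, for $g\in[k]$ and $i\in[M]$, be independent and uniform in $\{\pm1\}^b$. With probability at least $1-2\exp(-k\ell^{-15})$,
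\[
F:=\min_{J\in[M]^k}\Big\|\Big(\frac{\sqrt k}\ell\one-\sum_gz_{g,J_g}\Big)_+\Big\|_2^2\le Ck^2\ell^{-7}.
\]
\end{lemma}

\begin{proof}
On $\{\pm1\}^k$, let $\Sigma$ be the sum of the coordinates, $f=\one\{\Sigma\ge\sqrt k/\ell\}$, and $a=\E f$. Then $\frac12-\frac2\ell\le a\le\frac12$. Let $W_i$ be the sum of the squared Fourier--Walsh coefficients of $f/a$ of degree $i$, so that $W_0=1$ and $\sum_iW_i=1/a$. As $\ell\to\infty$, the function $f/a-1-\sign\Sigma$ tends to zero in $L^2$, where $\sign0=0$. The function $\sign\Sigma$ is odd and has degree-one weight $(\E|\Sigma|)^2/k\to2/\pi$. Since $2/\pi<\ln2$, we have $W_1+W_2\le\ln2$ for large $\ell$.

Suppose that $J$ and $J'$ agree in $tk$ places. In one coordinate, the probability that both sums reach $\sqrt k/\ell$, divided by $a^2$, equals
\[
\sum_iW_i\frac{\binom{tk}i}{\binom ki}\le\sum_iW_it^i\le1+t\ln2+\Big(\frac1a-1-\ln2\Big)t^3\le2^t+\Big(\frac1a-2\Big)t\le\big(2e^{C/\ell}\big)^t .
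\]
Here we used $2^t\ge1+t\ln2+(1-\ln2)t^3$ on $[0,1]$. This follows from Jensen's inequality, because the Taylor coefficients of $2^t$ of degree at least two have total mass $1-\ln2$ and mean degree $\ln2/(1-\ln2)<3$.

Let $Y$ count the $J$ whose sums reach $\sqrt k/\ell$ in all $b$ coordinates. For independent uniform $J,J'$, the number of agreements is binomial with parameters $k$ and $1/M$. Hence $\E Y^2/(\E Y)^2\le(1+C2^\beta/M)^k$, and
\begin{equation}\label{eq:second}
\Pb(F=0)\ge\exp(-Ck\ell^{-16}).
\end{equation}

Let $F_\mu$ be the same minimum with coordinate $\mu$ omitted. Evaluating at a minimizer for $F_\mu$ gives $0\le F-F_\mu\le(\sqrt k+|\Sigma|)^2$, where $\Sigma$ is a sum of $k$ fair signs independent of the other coordinates. Thus $e^{(F-F_\mu)/(8k)}$ has conditional mean at most $2$ given the other coordinates. Reveal the coordinates one at a time. The $\mu$-th martingale increment of $F$ equals that of $F-F_\mu$, so it is conditionally subexponential at scale $Ck$. Bernstein's inequality for martingales gives
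\[
\Pb(|F-\E F|>u)\le2\exp\big(-cu^2/(k^2b)\big),\qquad0\le u\le kb .
\]
For $u=Ck^2\ell^{-7}$ this is at most $2\exp(-k\ell^{-15})$, which is smaller than the right side of \eqref{eq:second}. Hence $\E F\le u$, and the lemma follows.
\end{proof}

We will use the following known fact. If $Z\in\{\pm1\}^{b\times q}$ with $q\le b$, then for every $\tau'\in[-1,1]^q$ there is $\tau\in\{\pm1\}^q$ with
\begin{equation}\label{eq:spencer}
\|Z(\tau-\tau')\|_\infty\le C\sqrt{q\ln(eb/q)} .
\end{equation}
The case $\tau'=0$ is Spencer's theorem \cite{Spencer}. The general case follows because linear discrepancy is at most twice hereditary discrepancy \cite{LSV}. The next lemma combines \eqref{eq:spencer} with an estimate of Garnaev--Gluskin type \cite{GG}, whose short proof we include.

\begin{lemma}[Correction]\label{lem:round}
Let $1\le q\le b$ and let $Z$ be uniform in $\{\pm1\}^{b\times q}$. With probability at least $1-e^{-cq}$, every $u\in\R^b$ with $\|u\|_2\le q/4$ admits $\tau\in\{\pm1\}^q$ with $\|Z\tau-u\|_\infty\le C\sqrt{q\ln(eb/q)}$.
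\end{lemma}

\begin{proof}
Put $\gamma=C_0\sqrt{q\ln(eb/q)}$ with a large constant $C_0$. By \eqref{eq:spencer}, it suffices that $Z[-1,1]^q+[-\gamma,\gamma]^b$ contain the Euclidean ball of radius $q/4$. In terms of support functions, we need $\|Z^T\lambda\|_1+\gamma\|\lambda\|_1\ge q/4$ for all unit vectors $\lambda$. Only those with $\|\lambda\|_1\le q/\gamma$ require an argument, and suprema below run over them.

Let $\phi(t)=\min\{|t|,3\}\ge|t|-t^2/12$, and let $Z_i$ be the columns of $Z$. Khintchine's inequality gives $\E\phi(\langle Z_i,\lambda\rangle)\ge2^{-1/2}-\frac1{12}>\frac12$. Put
\[
\Gamma=\sup_\lambda\sum_{i\le q}\big(\E\phi(\langle Z_i,\lambda\rangle)-\phi(\langle Z_i,\lambda\rangle)\big).
\]
By symmetrization and contraction \cite{LT}, and then Hoeffding's inequality,
\[
\E\Gamma\le2\,\E\sup_\lambda\langle Z\one,\lambda\rangle\le\frac q{16}+2\,\E\big\|(|Z\one|-\gamma/32)_+\big\|_2\le\frac q{16}+2\sqrt{4bq\,e^{-\gamma^2/(2048q)}}\le\frac q8 .
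\]
Changing one column changes $\Gamma$ by at most $3$. The bounded differences inequality gives $\Gamma\le q/4$ with probability at least $1-e^{-cq}$. On this event $\|Z^T\lambda\|_1\ge q/4$ for all relevant $\lambda$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:opt}]
\leavevmode

\noindent\underline{\textbf{(i) Parameters.}} Put $K=2^\ell$ and
\begin{gather*}
D=\lfloor K\ell^{-20}\rfloor,\qquad M=\lceil D/\ell\rceil,\qquad T=D-M,\qquad k=2\Big\lfloor\frac{(1-1/\ell)d}{2D}\Big\rfloor,\\
q=\lfloor k\ell^{-3}\rfloor,\qquad\beta=\lfloor\log_2(M\ell^{-16})\rfloor,\qquad b=k\beta .
\end{gather*}
Then $kD+qT\le d$. Since $d/K=\max\{1,\eta d\}$ and $\ln d\le\ell d/K$, we also have
\begin{equation}\label{eq:k}
k\ge\tfrac12\ell^{20}\max\{1,\eta d\}\ge\tfrac12\ell^{19}\ln d .
\end{equation}
For large $\delta$, put $q_0=\lceil\delta/\ell\rceil$, $H=\delta-1-q_0$, and $m=HTb$. Then
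\[
m/n\ge(1-C/\ell)\beta\ge\ell-C\log_2\ell,\qquad1\le m/q_0\le d^2 .
\]

\noindent\underline{\textbf{(ii) The data.}} Split the inputs into $H$ batches, and each batch into $T$ windows of $b$ inputs. Form $k$ groups of $D$ neurons. From the remaining neurons, reserve a separate set of $q$ for each window number $i\in[T]$. Fix a matrix $V\in\{\pm1\}^{m\times q_0}$ with the property in Lemma \ref{lem:round}.

Let $\zeta_{\mu j}$ be fair signs, and let $\epsilon_{\mu j}$ be signs equal to $-1$ with probability $\eta$, all independent. Write $e_0,\dots,e_H$ for the standard basis of $\R^{H+1}$. For $\mu$ in window $i$ of batch $t$, set $x_{\mu j}=\epsilon_{\mu j}(a_{\mu j},V_{\mu,:})$, where
\[
a_{\mu j}=\begin{cases}
(-1)^g\big((i+\zeta_{\mu j}/2)e_0-e_t\big),&j\text{ belongs to group }g,\\
\zeta_{\mu j}e_t,&j\text{ is reserved for }i,\\
\pm e_0,&\text{otherwise}.
\end{cases}
\]
The signs in the last line alternate over the neurons concerned. The blocks are independent, and we will show that $P_m\to1$. Adding independent isotropic Gaussian noise makes \eqref{eq:depth} hold: in law it may be added before multiplying by $\epsilon_{\mu j}$, and it makes each fixed inner product almost surely nonzero. By \eqref{eq:fatou}, sufficiently small noise preserves $P_m\to1$.

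\medskip\noindent\underline{\textbf{(iii) The weights.}} For now, the last $q_0$ coordinates of every $w_j$ are zero. Take $w_{j0}=1$. For batch $t$, a reserved neuron has $w_{jt}=\pm1$. A neuron in a group has $w_{jt}\in[T+1]$, and we call it \emph{active} in window $w_{jt}$; the value $T+1$ means that it is unused. All other weights are zero. Every inner product then has absolute value in $[\frac12,d]$.

We process the windows of each batch in order. In each window we activate one neuron per group, chosen among the first $M$ not yet used in this batch. This is possible because $D-T=M$. Before multiplication by $\epsilon_{\mu j}$, a neuron of group $g$ outputs $-(-1)^g$ before its window, $(-1)^g\zeta_{\mu j}$ in it, and $(-1)^g$ after it. In window $i$, the inactive neurons of group $g$ therefore sum to $(-1)^g(2i-1-D)$, \emph{whichever neurons were chosen}. These sums cancel because $k$ is even.

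Call a neuron \emph{idle} in a window if it is neither active in it nor reserved for it. We have shown that the idle outputs, before multiplication by $\epsilon_{\mu j}$, sum to $-1$, $0$, or $1$.

\medskip\noindent\underline{\textbf{(iv) One window.}} Condition on the earlier windows and on the labels. On the current window,
\[
(y_\mu S_\mu)_\mu=\sum_{g=1}^kz_{g,J_g}+Z\tau+\xi .
\]
Here $J$ lists the active neurons, and a candidate $j$ of group $g$ contributes the vector with entries $(-1)^gy_\mu\epsilon_{\mu j}\zeta_{\mu j}$. The matrix $Z$ has entries $y_\mu\epsilon_{\mu j}\zeta_{\mu j}$ for the reserved neurons, and $\tau$ lists their weights. The vector $\xi$ is the contribution of the idle neurons. The entries of the candidate vectors and of $Z$ are independent fair signs, independent of the $\epsilon_{\mu j}$.

Choose $J$ as a minimizer in Lemma \ref{lem:fit}, using only the candidate vectors. Given $J$, the $\xi_\mu$ are independent. Each is a sum of independent signs, with $|\E\xi_\mu|\le1$ and variance at most $4\eta d\le v:=k\ell^{-9}$, by \eqref{eq:k}. Put $\bar\xi_\mu=\xi_\mu-\E\xi_\mu$. Bernstein's inequality gives $\Pb(|\bar\xi_\mu|>s)\le2e^{-s^2/(4v)}$ for $0\le s\le v$, and hence
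\[
\E\exp\big(\bar\xi_\mu^2\one\{|\bar\xi_\mu|\le v\}/(8v)\big)\le3 .
\]
It follows that $\|\xi\|_2^2\le Cvb\le Ck^2\ell^{-8}$, except with probability $2be^{-v/4}+e^{-b}$.

Suppose that this bound and the conclusions of Lemmas \ref{lem:fit} and \ref{lem:round} hold. Then
\[
u=\Big(\frac{\sqrt k}\ell\one-\sum_gz_{g,J_g}\Big)_+-\xi
\]
satisfies $\|u\|_2\le Ck\ell^{-7/2}\le q/4$. So some $\tau$ has $\|Z\tau-u\|_\infty\le C\sqrt{k\ell^{-3}\ln\ell}<\sqrt k/\ell$. This choice gives $y_\mu S_\mu>0$ throughout the window. Otherwise we call the window \emph{failed}, keep $J$, and take $\tau=\one$. By \eqref{eq:k} and $b\le d^2$, the conditional probability of failure is at most
\[
2e^{-k\ell^{-15}}+e^{-cq}+2be^{-v/4}+e^{-b}\le d^{-6}.
\]

\noindent\underline{\textbf{(v) The failed windows.}} Their number is stochastically dominated by a binomial variable with parameters $HT$ and $d^{-6}$. With probability tending to one as $\delta\to\infty$, they contain at most $2md^{-6}$ inputs. For each neuron $j$, let $u^{(j)}\in\R^m$ equal $2dy_\mu\epsilon_{\mu j}$ on these inputs and zero elsewhere. After rescaling, the property of $V$ provides $w_j'\in\R^{q_0}$ with
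\[
\|Vw_j'-u^{(j)}\|_\infty^2\le C\|u^{(j)}\|_2^2\,\frac{\ln(em/q_0)}{q_0}\le\frac{C\ln d}{d^2}\le\frac1{16}.
\]
Use $w_j'$ as the last $q_0$ coordinates of $w_j$. Outside the failed windows no hidden sign changes. Inside them every hidden neuron outputs $y_\mu$. All labels are now memorized.
\end{proof}

\section{Conclusion}

For the Gaussian model of \cite{S1}, we determined the memorization probability, the typical number of realizable labelings, and the teacher entropy. On the logarithmic scale the error is a universal constant per weight, uniformly in the width, the block size, and the sample size. The upper bound uses only the independence of the blocks and the unpredictability of the hidden signs. Under these assumptions the largest possible capacity per weight is $\log_2\min\{d,1/\eta\}$ to leading order.

We have not identified the bounded factor in Theorem \ref{thm:gauss} or the second-order term in Theorem \ref{thm:opt}. The inputs constructed for Theorem \ref{thm:opt} are not identically distributed, and we make no optimality claim under that additional restriction. It would also be interesting to know whether the lower bound of Theorem \ref{thm:gauss} holds for all independent symmetric blocks in general position, as it does for a single neuron.

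\end{document}
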